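\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\Z}{\mathcal Z}
\newcommand{\Hh}{\mathcal H}
\newcommand{\ed}{\mathfrak d}
\newcommand{\sn}{\mathfrak s}
\newcommand{\eps}{\varepsilon}
\newcommand{\RSS}{\mathrm{RSS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\ReFit}{\texttt{ReFit}}
\newcommand{\ReBoot}{\texttt{ReBoot}}

\title{Pseudo-Residual Exploration for Bandit Algorithms\\ with Convex Reward Classes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We introduce pseudo-residual refitting (\ReFit), an exploration method for contextual bandits whose mean reward lies in an arbitrary convex class. \ReFit{} places one large pseudo residual on a candidate arm and runs least squares. The refit either shows that the arm needs exploring or returns weights that estimate its mean from the observed residuals. With $K$ arms per round, obliviously chosen contexts and noise of bounded variance, the regret is $O(\sqrt{dT\log(KT)})$, where $d$ is the eluder dimension. The covering number in the standard eluder bound is therefore unnecessary for convex classes. For i.i.d.\ contexts the smaller star number replaces the eluder dimension, and we prove a matching lower bound. This determines, up to logarithms, the minimax regret of every symmetric convex class when there are at least $T$ and at most polynomially many arms. Convexity is essential: we construct a non-convex class on at most $d^2$ arms with regret $\widetilde\Omega(d\sqrt T)$. We also show that following the leader of a bootstrapped history can incur nearly linear regret on a convex class of polylogarithmic dimension.
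\end{abstract}

\section{Introduction}

A bandit algorithm has to decide which of its predictions are too uncertain to act on. For a linear model this is well understood. With $K$ arms per round and $d$ features, a separate confidence interval for each arm gives regret $\widetilde O(\sqrt{dT})$, with only logarithmic dependence on $K$ \citep{auer2002,chu2011}.

For a general class of reward functions, the standard approach builds one confidence set for the whole function. Its regret is $\widetilde O(\sqrt{d\log N\cdot T})$, where $d$ is the eluder dimension and $N$ is a covering number \citep{russo2013}. This bound pays for the size of the class twice. It gives $d\sqrt T$ for linear classes, and it has the wrong exponent of $T$ for Lipschitz classes. Bootstrap exploration was proposed as a way to let the fitting routine measure uncertainty directly, but its sharp guarantees have remained tied to particular models. This leaves the following question.
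\begin{center}
\emph{How much exploration does a general reward class require,\\ and can a least-squares routine find that amount by itself?}
\end{center}

We answer it for convex classes. Our starting point is \ReBoot{} \citep{wang2020}, a multi-armed bandit algorithm that adds a randomly weighted sum of residuals to the sample mean. Its distinctive device is a pair of \emph{pseudo residuals} that grow like the square root of the sample size. We show that this device generalizes when it is used as a probe. Refitting the model to one pseudo residual of that size produces a weight for each real residual. These fitted weights take the place of the random bootstrap weights.

\medskip\noindent\textbf{Our contributions:}
\begin{itemize}
\item We propose \ReFit, which has no class-dependent tuning parameter and needs only a bound on the noise variance. For every convex class, its regret depends on the class through the eluder dimension alone (Theorem~\ref{thm:eluder}).

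\item For i.i.d.\ contexts we replace the eluder dimension by the star number (Theorem~\ref{thm:star}). We prove a matching lower bound for each symmetric convex class (Theorem~\ref{thm:lower} and Corollary~\ref{cor:minimax}). Thus, for a ball in any function norm, hiding one bump among many arms is the hardest problem up to logarithms.

\item We show that without convexity the factor $\log N$ is needed, even for polynomially many fixed arms (Theorem~\ref{thm:nonconvex}). We also show that bootstrapping the history does not suffice for convex classes (Proposition~\ref{prop:fail}).
\end{itemize}

\noindent\textbf{Related Works.}
\texttt{Giro} and \texttt{PHE} \citep{kveton2019a,kveton2019b} explore by adding pseudo rewards to the history. Residual and reward resampling have been analyzed in linear bandits \citep{wu2022,wang2021}, and the multiplier bootstrap in multi-armed bandits \citep{wan2023}. \citet{ishfaq2021} treat perturbed histories for general classes under an anti-concentration assumption, with a bound that involves both the eluder dimension and covering numbers.

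For general classes, \citet{foster2018} compute confidence bounds by adding a fictitious example to a regression problem. Our refit resembles that computation, but their bounds are the extremes of a version space whose squared radius is of order $\log N$. Inverse gap weighting gives regret $\sqrt{KT\log N}$ for a class of size $N$ \citep{foster2020}. \citet{foster2021a} introduce a scale-sensitive version of the star number of \citet{hanneke2015}, and their upper bounds also contain $\log N$. For convex models and one \emph{fixed} set of arms, the decision-estimation framework already replaces $\log N$ by $\log K$, through minimax programs over the whole class \citep{foster2021b,foster2022}. With contexts, its decisions are policies, so the size of the class enters again. To our knowledge, contextual bounds that are logarithmic in $K$ and free of $\log N$ were known only for particular families, such as linear and kernel classes \citep{auer2002,chu2011,valko2013}.

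We use several known ideas. Linear estimators of a linear functional over a convex set are nearly minimax \citep{donoho1994}, and their weights solve a least-squares problem \citep{hirshberg2021}. Lemma~\ref{lem:refit} is a version of this duality. The division of rounds into levels is due to \citet{auer2002}. The truncation of weighted rewards follows \citet{bubeck2013} and \citet{xue2020}.

\medskip\noindent\textbf{Notations.}
Let $[n]=\{1,\dots,n\}$ and $\mathrm{clip}(x,\tau)=\max\{-\tau,\min\{x,\tau\}\}$. The norm $\|\cdot\|$ is Euclidean, and $\log$ is the natural logarithm. The symbol $\lesssim$ hides an absolute constant, while $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

\section{Pseudo-Residual Refitting (\ReFit)}

Section~\ref{sec:fail} explains why bootstrapping the history is not enough. Section~\ref{sec:alg} defines \ReFit, and Section~\ref{sec:how} explains what the refit measures.

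\medskip\noindent\textbf{Problem setup.}
Let $\Z$ be a set whose points represent context-arm pairs. Let $\F$ be a convex class of functions $\Z\to[-\frac12,\frac12]$ whose restriction to each finite set is closed, and let $f^*\in\F$ be unknown. In round $t\in[T]$, where $T\ge2$, the agent sees a nonempty \emph{menu} $A_t\subset\Z$ of at most $K$ arms. It pulls $z_t\in A_t$ and observes $Y_t=f^*(z_t)+\eta_t$.

The menus are \emph{oblivious}: the whole sequence is chosen, possibly at random, before play starts. Given the menus, the past and $z_t$, the law of $\eta_t$ depends only on $(t,z_t)$. It has mean zero and variance at most $\sigma^2$, where $\sigma\ge1$ is known. The regret is
\[
R(T)=E\sum_{t=1}^T\Big(\max_{z\in A_t}f^*(z)-f^*(z_t)\Big).
\]
We assume measurability where it is needed. It is automatic if $\Z$ is countable.

Put $\G=\F-\F$. This class is convex and symmetric, and its members are bounded by $1$. For $\alpha>0$, the \emph{eluder dimension} $\ed(\alpha)$ is the supremum of the $n$ for which there are $\alpha'\ge\alpha$, points $z_1,\dots,z_n$ and functions $g_1,\dots,g_n\in\G$ with
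\begin{equation}\label{eq:eluder}
g_i(z_i)>\alpha'\quad\text{and}\quad\sum_{j<i}g_i(z_j)^2\le\alpha'^2\qquad\text{for all }i\in[n].
\end{equation}
The \emph{star number} $\sn(\alpha)$ is defined in the same way, with the sum taken over all $j\ne i$. It counts how many nearly disjoint bumps of height $\alpha$ the class $\G$ contains. Both quantities are nonincreasing in $\alpha$, and $\sn(\alpha)\le\ed(\alpha)$. The definitions also apply to non-convex classes.

\subsection{The failure of bootstrapping the history}\label{sec:fail}

Suppose that a policy accesses $\F$ only through a fitting routine. The routine takes any list of points, labels and nonnegative weights, and returns a weighted least-squares fit in $\F$. Call the policy a \emph{history bootstrap} if, in each round, it pulls an arm that is greedy for some fit computed before the current menu was revealed.

This allows any resampling, residual perturbation, variance inflation and pseudo data. It also allows choosing a member of an ensemble after seeing the menu. It does not include methods that add a perturbation to the function after fitting.

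\begin{proposition}\label{prop:fail}
Take any history bootstrap that makes at most $Q\ge1$ calls in total, and let $p=\lceil16\log^2(2QT^2)\rceil$. There are a convex class with $\ed(\alpha)\lesssim p\log(2/\alpha)$ for $\alpha\le1$, an exact fitting routine, and an instance with i.i.d.\ menus of two arms, on which
\[
R(T)\ge\frac{T}{60\sqrt p}-1 .
\]
\end{proposition}

For polynomial $Q$ the regret is $\Omega(T/\log T)$. The proof is in Appendix~\ref{app:fail}. With the same fitting routine, \ReFit{} has regret $\widetilde O(\sqrt T)$ on this instance. It places its pseudo residual on an arm of the current menu, and it does not act greedily on the refit.

\subsection{Algorithm \ReFit}\label{sec:alg}

Fix any $f_0\in\F$ in advance, and set
\[
L=\lceil\log_2T\rceil,\qquad \Lambda=\log(2KLT^2),\qquad \beta=36\sigma^2\Lambda,\qquad \eps_\ell=2^{-\ell},\qquad M_\ell=2\beta/\eps_\ell .
\]
For each level $\ell\in[L]$, \ReFit{} keeps an ordered history $\Hh_\ell$ of points and rewards. Given a list $(z_i,Y_i)_{i\le n}$, it processes an arm $z$ at level $\ell$ in four steps.

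\medskip\noindent\textbf{Step 1. Refit to one pseudo residual.}
Give the label $0$ to each $z_i$ and the label $M_\ell$ to $z$. Compute the residual sum of squares
\begin{equation}\label{eq:refit}
\RSS=\min_{g\in\G}\Big\{\sum_{i=1}^ng(z_i)^2+(M_\ell-g(z))^2\Big\},
\end{equation}
and let $\hat g$ be a minimizer. Its values at $z,z_1,\dots,z_n$ are unique by strict convexity.

\medskip\noindent\textbf{Step 2. Check the goodness of fit.}
The zero function has loss $M_\ell^2$. Say that the list \emph{covers} $z$ at level $\ell$ if the refit improves little on it:
\begin{equation}\label{eq:cover}
M_\ell^2-\RSS\le2\beta .
\end{equation}
Coverage does not depend on the rewards or on the order of the list. Adding points can only increase $\RSS$, so a covered arm stays covered.

\medskip\noindent\textbf{Step 3. Read off the weights.}
If $z$ is covered, set $w_i=\hat g(z_i)/(M_\ell-\hat g(z))$.

\medskip\noindent\textbf{Step 4. Add the weighted residuals.}
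With $e_i=Y_i-f_0(z_i)$, form
\begin{equation}\label{eq:index}
f_0(z)+\sum_{i=1}^n\mathrm{clip}\Big(w_ie_i,\frac{\eps_\ell}{4\Lambda}\Big).
\end{equation}

When $\Hh_\ell$ covers $z$, the \emph{index} $\hat\mu_\ell(z)$ is \eqref{eq:index} computed on the \emph{shortest prefix} of $\Hh_\ell$ that covers $z$. An index therefore never changes once it is defined. Algorithm~\ref{alg:refit} explores uncovered arms and uses the indices to discard poor ones.

\begin{algorithm}[t]
\caption{Pseudo-Residual Refitting (\ReFit)}\label{alg:refit}
\begin{algorithmic}[1]
\REQUIRE $\sigma$, $K$, $T$, $f_0$, and a division of the rounds into consecutive blocks
\STATE Start with empty histories $\Hh_1,\dots,\Hh_L$
\FOR{$t=1,\dots,T$}
\STATE $S\gets A_t$
\FOR{$\ell=1,\dots,L$}
\STATE $U\gets\{z\in S:\Hh_\ell\text{ does not cover }z\text{ at level }\ell\}$
\IF{$U\neq\emptyset$}
\STATE Pull a uniformly random arm of $U$, assign the round to level $\ell$, and leave the inner loop
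\ENDIF
\STATE $S\gets\{z\in S:\hat\mu_\ell(z)\ge\max_{z'\in S}\hat\mu_\ell(z')-4\eps_\ell\}$
\ENDFOR
\STATE If no arm was pulled, pull any arm of $S$ and assign the round to level $L+1$
\STATE If $t$ ends a block, append each observation of the block with level $\ell\le L$ to $\Hh_\ell$, in time order
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{What the pseudo residual measures}\label{sec:how}

Lemma~\ref{lem:refit} shows that the refit has two possible outcomes. If the class cannot absorb the pseudo residual, then
\[
\sup_{g\in\G}\Big|g(z)-\sum_iw_ig(z_i)\Big|\le\eps_\ell
\qquad\text{and}\qquad \|w\|^2\le\eps_\ell^2/\beta .
\]
The first inequality bounds the bias for all functions in the class, and it is deterministic. The noise enters only through one scalar sum. This is why no union bound over $\F$ is needed.

If the class does absorb the pseudo residual, then $\hat g$ is large at $z$ and comparatively small on the history. The eluder dimension limits how often this can happen.

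\begin{remark}
In a multi-armed bandit, $\F=[-\frac12,\frac12]^K$. An arm with $s$ observations is covered exactly when $M_\ell\le\sqrt{2\beta(s+1)}$, and each of its observations then has weight $1/s$. The critical pseudo residual thus has the same $\sqrt s$ scale as those of \ReBoot.
\end{remark}

\noindent\textbf{Implementation.}
Problem \eqref{eq:refit} is a convex least-squares problem in a pair of members of $\F$. If $\F$ is symmetric about $f_0$, then $\G=2(\F-f_0)$. In that case it is one ordinary fit in $\F$, with labels $f_0(z_i)$ and $f_0(z)+M_\ell/2$. Binary search finds the shortest covering prefix, so a round uses $O(K\log^2T)$ fits.

\section{Regret Analysis}

\subsection{Convex \ReFit}

Write $\Delta$ for a positive lower bound, if one exists, on all nonzero gaps $\max_{z'\in A_t}f^*(z')-f^*(z)$ with $z\in A_t$. The algorithm knows neither $\Delta$ nor the functions $\ed$ and $\sn$.

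\begin{theorem}\label{thm:eluder}
Let $\F$ be convex and the menus oblivious. With blocks of length one, \ReFit{} satisfies, for every $\alpha>0$,
\[
R(T)\le32\alpha T+\frac{80\,\beta\,\ed(\alpha)}{\alpha}+9 .
\]
If $\alpha\le\Delta/32$, the first term can be omitted.
\end{theorem}

Taking $\alpha=\sqrt{\beta d/T}$ gives the following form.

\begin{corollary}\label{cor:eluder}
If $d=\max\{1,\ed(T^{-1/2})\}$, then $R(T)\lesssim\sigma\sqrt{dT\log(KT)}$.
\end{corollary}

For i.i.d.\ menus we update the histories less often. Put $H=L(1+\log K)$, and let block $k$ have length $b_k=\lceil(1+\frac1{2H})^{k-1}\rceil$. The number of blocks is then $B\le2+3H\log T$.

\begin{theorem}\label{thm:star}
Let $\F$ be convex and the menus i.i.d.\ with an unknown law. With these blocks, \ReFit{} satisfies, for every $\alpha>0$,
\[
R(T)\le32\alpha T+\frac{704\,\beta B\,\sn(\alpha)}{\alpha}+32BH+9 .
\]
If $\alpha\le\Delta/32$, the first term can be omitted.
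\end{theorem}

The next bound holds for each symmetric class individually.

\begin{theorem}\label{thm:lower}
Let $\F=-\F$ be convex, and suppose that $n=\min\{\sn(\alpha),K\}\ge128$. There is a fixed menu of at most $K$ arms such that, under $N(0,\sigma^2)$ noise, every policy has
\[
\sup_{f^*\in\F}R(T)\ge\tfrac1{23}\min\{\alpha T,\ \sigma\sqrt{nT}\}.
\]
\end{theorem}

Take $\sigma=1$. Let $R^*(\F,K,T)$ be the minimax regret, where the worst case is over $f^*$, the noise, and the law of the i.i.d.\ menus. Define the critical height
\[
\alpha_T=\sup\{\alpha>0:\sn(\alpha)\ge T\alpha^2\}.
\]

\begin{corollary}\label{cor:minimax}
Let $\F=-\F$ be convex, $K\ge T$ and $T\alpha_T^2>128$. Then
\[
\tfrac1{23}\,T\alpha_T\ \le\ R^*(\F,K,T)\ \lesssim\ T\alpha_T\log^2K+\log^5K .
\]
\end{corollary}
\begin{proof}
We have $\alpha_T\le1$. If $\alpha<\alpha_T$, then $\min\{\sn(\alpha),K\}\ge T\alpha^2$. Letting $\alpha\uparrow\alpha_T$ in Theorem~\ref{thm:lower} gives the lower bound. If $\alpha>\alpha_T$, monotonicity gives $\sn(\alpha)\le T\alpha_T^2$. Use Theorem~\ref{thm:star} with $\alpha=\alpha_T\sqrt{\beta B}$, together with $\beta\lesssim\log K$, $H\lesssim\log^2K$ and $B\lesssim\log^3K$.
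\end{proof}

In the excluded case $T\alpha_T^2\le128$, Theorem~\ref{thm:star} gives regret $\widetilde O(\sqrt T)$.

\medskip\noindent\textbf{Comparison with the standard eluder bound.}
Consider the $1$-Lipschitz functions on $[0,1]^p$, with $p$ fixed. A cell of diameter $\alpha/8$ contains at most two points of a sequence satisfying \eqref{eq:eluder}, so $\ed(\alpha)=O(\alpha^{-p})$. Theorem~\ref{thm:eluder} gives $\widetilde O(T^{(p+1)/(p+2)})$, which is the optimal rate \citep{kleinberg2008}. An extra factor $\log N\asymp\alpha^{-p}$ in its second term would give $T^{(2p+1)/(2p+2)}$. The same algorithm, with the same parameters, has regret $\widetilde O(\sqrt{pT})$ on a norm-bounded linear class of dimension $p$.

One could instead approximate $\F$ by a linear space and use a linear bandit algorithm. In general this multiplies the approximation error by the square root of the dimension \citep{lattimore2020b}. The term $\alpha T$ in our bounds has no such factor.

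\begin{remark}
An infinite menu can be replaced by a $1/T$-net for the pseudometric $\sup_{f\in\F}|f(z)-f(z')|$, at a cost of at most $1$ in regret. Then $\log K$ is the metric entropy of a single menu.
\end{remark}

\subsection{Discussion on the assumptions}

Convexity cannot be removed from Corollary~\ref{cor:eluder}.

\begin{theorem}\label{thm:nonconvex}
Let $m\ge16$ be a power of two and $T\ge m^2$. There is a finite class $\F$ on a fixed menu of $K=m^2$ arms, with $\ed(\alpha)\le74\,m\log_2m$ for all $\alpha>0$, such that under $N(0,1)$ noise every policy has
\[
\max_{f^*\in\F}R(T)\ge m\sqrt T/300 .
\]
\end{theorem}

This class has $\log|\F|\lesssim m\log m$. The bound $\sqrt{d\log|\F|\cdot T}$ is therefore tight for it up to logarithms.

Obliviousness cannot be removed either. For $d$-dimensional linear classes with adaptively chosen menus and $2\le K\le d$, \citet{jin2026} proves a lower bound of order $K^{1/4}\sqrt{dT}$.

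\subsection{Proof Scheme}

The points in $\Hh_\ell$ are selected without using the rewards in $\Hh_\ell$. A scalar concentration inequality therefore makes every index accurate to $2\eps_\ell$, and a round of level $\ell$ costs at most $16\eps_\ell$. It remains to count the rounds at each level.

\medskip\noindent\textbf{Roadmap for oblivious menus.}
Each point added to $\Hh_\ell$ was uncovered by its predecessors. The corresponding refits split $\Hh_\ell$ into $O(\beta/\eps_\ell^2)$ sequences that satisfy \eqref{eq:eluder}.

\medskip\noindent\textbf{Roadmap for i.i.d.\ menus.}
Passing from the sample to the population by uniform convergence would bring back $\log N$. We use exchangeability instead. Few points of a block can be uncovered by all the others, because their refits are nearly disjoint bumps. A fresh draw is thus likely to be covered after the block. Since exploration is uniform on $U$, this lowers a potential based on $\log|U|$. The number of arms then enters only through $\log K$.

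\section{Conclusion}

For a convex reward class, refitting to one pseudo residual quantifies the uncertainty of an arm without reference to a covering number. The resulting algorithm is minimax optimal up to logarithms for every symmetric convex class with i.i.d.\ menus of many arms. Three cases remain open: matching lower bounds for asymmetric classes, the rate for each intermediate value of $K$, and the rate under oblivious menus when $\ed$ is much larger than $\sn$. Our analysis assumes exact fits, and we have not evaluated the method experimentally.

\appendix
\begin{center}\Large Supplement\end{center}

Appendix~\ref{app:main} proves the main results. Appendix~\ref{app:tech} contains the technical lemmas they use, and Appendix~\ref{app:supp} states the standard inequalities.

\section{Proofs of the Main Results}\label{app:main}

\subsection{Proof of Theorem~\ref{thm:eluder}}

\paragraph{Step 0: Notation.}
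Let $N_\ell$ be the number of rounds of level $\ell$, and put $\rho_\ell=4\beta/\eps_\ell^2$. Let $\mathcal E$ be the event of Lemma~\ref{lem:conc}, so that $P(\mathcal E^c)\le1/T$.

\paragraph{Step 1: Reducing the regret to the counts $N_\ell$.}
This step holds for any block lengths. On $\mathcal E$, every index used at level $\ell$ has error at most $2\eps_\ell$. A best arm $z^*$ of the menu is therefore never discarded. Any $z$ kept at level $\ell$ satisfies
\[
f^*(z)\ge\hat\mu_\ell(z)-2\eps_\ell\ge\hat\mu_\ell(z^*)-6\eps_\ell\ge f^*(z^*)-8\eps_\ell .
\]
Thus a round of level $\ell\ge2$ costs at most $16\eps_\ell$. The same holds for $\ell=1$, since gaps are at most $1$.

Rounds of level $L+1$ cost at most $8$ in total, and $\mathcal E^c$ contributes at most $1$. On $\mathcal E$, a round with $\eps_\ell<2\alpha$ costs less than $32\alpha$, and so it costs nothing if $32\alpha\le\Delta$. Hence
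\begin{equation}\label{eq:decomp}
R(T)\le32\alpha T+16\sum_{\ell\le L:\ \eps_\ell\ge2\alpha}\eps_\ell\,E[N_\ell]+9,
\end{equation}
and the first term can be omitted if $\alpha\le\Delta/32$.

\paragraph{Step 2: Bounding $N_\ell$.}
With blocks of length one, each point of $\Hh_\ell$ is uncovered by the points before it. Lemma~\ref{lem:refit}(b) and Lemma~\ref{lem:count}(a) give, for $\eps_\ell\ge2\alpha$,
\[
N_\ell\le\lceil\rho_\ell\rceil\,\ed(\eps_\ell/2)\le5\beta\,\ed(\alpha)/\eps_\ell^2 .
\]
Insert this in \eqref{eq:decomp} and use $\sum_{\eps_\ell\ge2\alpha}\eps_\ell^{-1}\le1/\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:star}}

\paragraph{Step 0: Notation.}
Fix $\ell\le L$ with $\eps_\ell\ge2\alpha$. To bound $N_\ell$, we may let the last block run to its full length. For any menu $A$, let $\ell_k(A)$ be the level that it would receive during block $k$. If $\ell_k(A)\le L$, let $U_k(A)$ be the set from which the arm would be drawn.

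Coverage is permanent and indices never change. So, from block $k$ to block $k+1$, the set $S$ with which $A$ arrives at level $\ell_k(A)$ stays the same. If some arms of $U_k(A)$ remain uncovered, then the level is unchanged and these arms form $U_{k+1}(A)$. Otherwise the level increases.

\paragraph{Step 1: A potential.}
Define
\[
\Phi_k(A)=
\begin{cases}
(\ell-\ell_k(A))(1+\log K)+1+\log|U_k(A)|&\text{if }\ell_k(A)\le\ell,\\
0&\text{otherwise.}
\end{cases}
\]
Then $0\le\Phi_k(A)\le H\cdot1\{\ell_k(A)\le\ell\}$. When $\ell_k(A)\le\ell$, let $r_k(A)$ be the fraction of $U_k(A)$ that is still uncovered at level $\ell_k(A)$ after block $k$. Otherwise put $r_k(A)=0$.

Suppose that $\ell_k(A)\le\ell$. If $r_k(A)>0$, the potential falls by $\log(1/r_k(A))\ge1-r_k(A)$. If $r_k(A)=0$, the level increases. The new potential is then at most $(\ell-\ell_k(A))(1+\log K)$, so it falls by at least $1$. Thus, for every $A$,
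\begin{equation}\label{eq:drop}
\Phi_k(A)-\Phi_{k+1}(A)\ge1\{\ell_k(A)\le\ell\}-r_k(A).
\end{equation}

\paragraph{Step 2: Leaving one out.}
Let $A$ be a fresh menu, independent of the run. Condition on everything before block $k$. The $b_k$ pairs of menu and pulled arm in this block are i.i.d. Add the menu $A$, with an arm drawn by the same rule, as pair number $b_k+1$.

For $j\le\ell$, call a pair \emph{$j$-exposed} if it has level $j$ and its arm is not covered at level $j$ by the arms of the other pairs of level $j$. By Lemma~\ref{lem:refit}(b), the arms of the $j$-exposed pairs satisfy the hypothesis of Lemma~\ref{lem:count}(b). Their number is therefore at most $4\rho_j\sn(\eps_j/2)\le16\beta\sn(\alpha)/\eps_j^2$. By exchangeability, the added pair is $j$-exposed with probability at most this number divided by $b_k+1$.

If the added arm has level $j$ and is still uncovered after the block, then it is $j$-exposed, because $\Hh_j$ then contains all the other arms of level $j$. That arm is uniform on $U_k(A)$. Summing over $j\le\ell$ gives
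\begin{equation}\label{eq:loo}
E[r_k(A)]\le n_\ell/b_k,\qquad n_\ell=22\beta\,\sn(\alpha)/\eps_\ell^2 .
\end{equation}

\paragraph{Step 3: Summing over blocks.}
Put $p_k=P(\ell_k(A)\le\ell)$, $\phi_k=E[\Phi_k(A)]$ and $W=\sum_{k\le B}b_kp_k$. Then $E[N_\ell]\le W$ and $\phi_k\le Hp_k$. By \eqref{eq:drop} and \eqref{eq:loo}, $p_k\le\phi_k-\phi_{k+1}+n_\ell/b_k$. With $b_0=0$, the block lengths satisfy $0\le b_k-b_{k-1}\le1+b_k/(2H)$. Summation by parts gives
\[
W\le\sum_{k\le B}(b_k-b_{k-1})\phi_k+Bn_\ell\le BH+\tfrac12W+Bn_\ell .
\]
Hence $E[N_\ell]\le2B(H+n_\ell)$. Insert this in \eqref{eq:decomp}, using $\sum_\ell\eps_\ell\le1$ and $\sum_{\eps_\ell\ge2\alpha}\eps_\ell^{-1}\le1/\alpha$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

\paragraph{Step 1: Choosing the menu.}
Take $z_1,\dots,z_n$ and $g_1,\dots,g_n$ from the definition of $\sn(\alpha)$. The points are necessarily distinct. Put $h_i=g_i/g_i(z_i)$, so that $h_i(z_i)=1$ and $\sum_jh_i(z_j)^2\le2$. Since $\G=2\F$ and $0\in\F$, we have $\delta h_i\in\F$ for $0\le\delta\le\alpha/2$.

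The set $J=\{j:\sum_ih_i(z_j)^2\le4\}$ has size $m\ge n/2\ge64$. Use the menu $\{z_j:j\in J\}$, and set $\delta=\min\{\alpha/2,\frac\sigma4\sqrt{m/T}\}$.

\paragraph{Step 2: Changing the measure.}
Let $P_0$ and $P_i$ be the laws of the run under $f^*=0$ and $f^*=\delta h_i$. Let $X_i$ be the fraction of rounds in which the pulled arm has $h_i>1/2$. Each arm of the menu has this property for at most $16$ indices $i$, so $m^{-1}\sum_{i\in J}E_0X_i\le1/4$. By Lemma~\ref{lem:kl} and the definition of $J$,
\[
\frac1m\sum_{i\in J}\KL(P_0\|P_i)\le\frac{2\delta^2T}{\sigma^2m}\le\frac18 .
\]
Pinsker's and Jensen's inequalities give $m^{-1}\sum_{i\in J}E_iX_i\le1/2$. Under $P_i$, each round not counted by $X_i$ costs at least $\delta/2$. Some $i$ therefore has regret at least $\delta T/4$, which is at least the stated bound. \qed

\subsection{Proof of Theorem~\ref{thm:nonconvex}}

Each function will have one good arm and a faint pattern of signs on all arms. The pattern keeps the eluder dimension small, but the good arm cannot be read from it in $T$ rounds.

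\paragraph{Step 0: Construction.}
Put $q=\log_2K=2\log_2m$, and identify the arms with the field of size $K$. Let $C\subset\mathbb F_2^K$ consist of the vectors $(\mathrm{Tr}\,\pi(a))_a$, where $\pi$ ranges over polynomials of degree less than $m$ and $\mathrm{Tr}$ is the trace to $\mathbb F_2$. This is a linear space of dimension at most $mq$. By interpolation, any $m$ coordinates of a uniform element of $C$ are independent fair bits.

Set $\gamma=10^{-3}$, $\delta=\sqrt{\gamma m/T}$ and $\lambda=\delta\sqrt m\ge4\delta$. For vectors $\zeta_1,\dots,\zeta_K\in\mathbb F_2^K$ chosen below, let $\F$ consist of
\[
f_{j,c}(a)=\delta\,(-1)^{\zeta_j(a)+c(a)}+\lambda\,1\{a=j\},\qquad j\in[K],\ c\in C .
\]
These functions are bounded by $1/2$ because $T\ge m^2$.

\paragraph{Step 1: Choosing the shifts.}
Let $n_0=32mq$. For a set $I$ of $n_0$ arms, join $j\ne j'$ by an edge if $\zeta_j+\zeta_{j'}+c$ has at most $m$ ones on $I$ for some $c\in C$.

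Choose the $\zeta_j$ independently and uniformly. By Hoeffding's inequality, a given edge is present with probability at most $2^{mq}e^{-n_0/8}\le e^{-3mq}$. Along the edges of a forest, the sums $\zeta_j+\zeta_{j'}$ are independent. The probability that the graph of some $I$ contains a forest with $16q$ edges is thus at most
\[
K^{n_0+32q}e^{-48mq^2}\le e^{q^2(32-16m)}<1 .
\]
Fix shifts for which this does not happen. For every $I$, the set $V_I$ of non-isolated vertices then has size at most $32q$.

\paragraph{Step 2: Bounding the eluder dimension.}
For $g=f_{j,c}-f_{j',c'}$, put $v=\zeta_j+\zeta_{j'}+c+c'$. Then $|g|\le3\lambda/2$ everywhere, and $|g(a)|\ge2\delta$ whenever $v(a)=1$.

Take arms $a_1,\dots,a_n$ and functions $g_1,\dots,g_n$ satisfying \eqref{eq:eluder}, with associated vectors $v_i$. The arms are distinct and $\alpha'<3\lambda/2$. Hence $v_i$ has at most $\alpha'^2/(4\delta^2)\le m$ ones on the earlier arms.

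Suppose that $n>n_0$, and let $I=\{a_1,\dots,a_{n_0}\}$. For $i>n_0$, the two indices $j,j'$ of $g_i$ either coincide or both lie in $V_I$. So $v_i$ belongs to $C+\mathrm{span}\{\zeta_j:j\in V_I\}$, which has dimension at most $mq+32q$.

At most $32q$ of these $i$ have $a_i\in V_I$. For each of the others, the terms with $\lambda$ do not contribute to $g_i(a_i)$. Thus $v_i(a_i)=1$ and $\alpha'<2\delta$, and the latter forces $v_i$ to vanish on all earlier arms. These vectors $v_i$ are therefore linearly independent. We conclude that
\[
n\le32mq+32q+(mq+32q)\le37mq=74\,m\log_2m .
\]

\paragraph{Step 3: The problem with independent signs.}
Let $Q_j$ be the law of the run when the means are $\delta\xi_a+\lambda1\{a=j\}$, with independent fair signs $\xi_a$. Let $Q_0$ be the same law without the term $\lambda$. Write $T_a$ for the number of pulls of arm $a$.

Lemma~\ref{lem:kl} and the joint convexity of $\KL$ give $\KL(Q_0\|Q_j)\le\lambda^2E_{Q_0}[T_j]/2$. At most one arm has $T_j>T/2$. By Pinsker's and Jensen's inequalities,
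\[
\frac1K\sum_jQ_j(T_j>T/2)\le\frac1K+\frac\lambda2\sqrt{\frac TK}=\frac1K+\frac{\sqrt\gamma}2\le0.02 .
\]
Fix $j$ with $Q_j(T_j\le T/2)\ge0.98$.

\paragraph{Step 4: Passing to the class $\F$.}
Let $P_j$ be the law of the run when $f^*=f_{j,c}$ with $c$ uniform in $C$. The signs $\xi_a$ are now only $m$-wise independent. Put
\[
x_a=\delta\sum_{t:z_t=a}(Y_t-\lambda1\{a=j\}).
\]
Since $\xi_a^2=1$, the likelihood of a fixed transcript depends on $\xi$ only through the factor $e^{\langle\xi,x\rangle}$. Thus $dP_j/dQ_j$ is the ratio of the averages of this factor under the two laws of $\xi$.

Call an arm \emph{heavy} if $T_a>\delta^{-2}$, and \emph{light} otherwise. There are at most $\delta^2T\le m/4$ heavy arms. Let $D=\sum_{a\text{ light}}x_a^2$. Under $Q_j$ we have $x_a=\delta^2\xi_aT_a+\delta S_a$, where $S_a$ is the sum of the noise on arm $a$. The martingale property gives $E\sum_aS_a^2=T$. Hence $E_{Q_j}D\le4\delta^2T=4\gamma m$, and $Q_j(D\le40\gamma m)\ge0.9$.

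Fix a transcript with $D\le40\gamma m$. Put $k=m/4$ and $X=\sum_{a\text{ light}}\xi_ax_a$. The heavy signs have the same distribution under both laws of $\xi$. Given those signs, the first $2k-1$ moments of $X$ also agree. The exponential function is at least its Taylor polynomial of odd degree $2k-1$. Writing $E_C$ and $E_{\rm iid}$ for the two conditional averages, Lemma~\ref{lem:signs} gives
\[
E_Ce^X\ \ge\ E_{\rm iid}e^X-\sum_{i\ge k}\frac{(D/2)^i}{i!}\ \ge\ E_{\rm iid}e^X-\sum_{i\ge4}(80e\gamma)^i\ \ge\ 0.99\,E_{\rm iid}e^X .
\]
Here we used $i!\ge(i/e)^i$, $80e\gamma\le1/4$ and $E_{\rm iid}e^X\ge1$. Thus $dP_j/dQ_j\ge0.99$ on $\{D\le40\gamma m\}$, and
\[
P_j(T_j\le T/2)\ge0.99\cdot0.88\ge1/2 .
\]
Every arm other than $j$ has gap at least $\lambda-2\delta\ge\lambda/2$. The regret averaged over $c$ is therefore at least $\lambda T/8=m\sqrt{\gamma T}/8\ge m\sqrt T/300$. \qed

\subsection{Proof of Proposition~\ref{prop:fail}}\label{app:fail}

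We hide a long spike on a Euclidean ball, an idea from oracle lower bounds in convex geometry; see \citet{barany1987}.

\paragraph{Step 1: Construction.}
Let $\Z=\{\circ\}\cup\{-1,1\}^p$, $c=1/(4\sqrt p)$ and $r^2=1/(8p^{3/2})$. For $u\in\{-1,1\}^p$, put $\theta^*=u/(2p)$. Let $\Theta$ be the convex hull of $\pm\theta^*$ and the ball $\{\|\theta\|\le r\}$. The class consists of the functions
\[
f_\theta(\circ)=c,\qquad f_\theta(x)=\langle\theta,x\rangle,\qquad\theta\in\Theta .
\]
It is convex, bounded by $1/2$, and symmetric about the function with $\theta=0$. Since $\|\theta\|\,\|x\|\le1/2$, the bound on $\ed(\alpha)$ is the bound for linear classes in \citet{russo2013}.

The fitting routine returns the minimizer with the smallest $\|\theta\|$. The true function is $f_{\theta^*}$, there is no noise, and $A_t=\{\circ,x_t\}$ with $x_t$ uniform. We draw $u$ uniformly.

\paragraph{Step 2: The spike does not affect the fits.}
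For a given call, let $\bar\theta$ be the minimum-norm minimizer over the ball alone. We claim that the routine returns $\bar\theta$ whenever $|\langle\bar\theta,\theta^*\rangle|\le r^2$.

If $\|\bar\theta\|<r$, then $\bar\theta$ is an unconstrained minimizer. Otherwise the gradient of the loss at $\bar\theta$ is a nonpositive multiple of $\bar\theta$, and $\langle\bar\theta,\theta-\bar\theta\rangle\le0$ on $\Theta$. In both cases $\bar\theta$ minimizes the loss over $\Theta$. Any minimizer of no larger norm lies in the ball, and so equals $\bar\theta$. This proves the claim.

\paragraph{Step 3: The policy never explores.}
Run the policy with the routine for the ball, and stop it if it chooses an arm other than $\circ$. This run is independent of $u$. By Lemma~\ref{lem:signs}, each of its fits satisfies $|\langle\bar\theta,\theta^*\rangle|>r^2$ with probability at most $2e^{-2p^2r^2}=2e^{-\sqrt p/4}$. A fit computed before $x_t$ is revealed satisfies $\langle\bar\theta,x_t\rangle\ge c$ with probability at most $e^{-c^2/(2r^2)}=e^{-\sqrt p/4}$.

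With probability at least $1-(2Q+QT)e^{-\sqrt p/4}\ge1-1/T$, none of these events occurs. The actual run then coincides with this one and always pulls $\circ$.

The variable $X=\langle u,x_t\rangle/\sqrt p$ is symmetric, with $EX^2=1$ and $EX^4\le3$. H\"older's inequality gives $E|X|\ge1/\sqrt3$. Hence
\[
E(f^*(x_t)-c)_+=\frac{E(X-\frac12)_+}{2\sqrt p}\ge\frac{E|X|-\frac12}{4\sqrt p}\ge\frac1{60\sqrt p}.
\]
The regret averaged over $u$ is at least $T/(60\sqrt p)-1$, so some $u$ attains this bound. \qed

\section{Technical Lemmas}\label{app:tech}

\subsection{Lemmas on the refit}

\begin{lemma}[The two outcomes of a refit]\label{lem:refit}
Consider the refit \eqref{eq:refit} at level $\ell$.
\begin{enumerate}
\item[(a)] If $z$ is covered, then $\|w\|^2\le\eps_\ell^2/\beta$, and $|g(z)-\sum_iw_ig(z_i)|\le\eps_\ell$ for all $g\in\G$.
\item[(b)] If $z$ is not covered, then $\hat g(z)>\eps_\ell/2$ and $\sum_i\hat g(z_i)^2<(4\beta/\eps_\ell^2)\,\hat g(z)^2$.
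\end{enumerate}
\end{lemma}
\begin{proof}
Drop the subscript $\ell$. Put $a=\hat g(z)$ and $u=M-a$, so that $u\ge M-1\ge\beta/\eps$. Define $w_i=\hat g(z_i)/u$ in both cases. Since $\G$ is convex, first-order optimality gives
\[
\sum_i\hat g(z_i)\big(g(z_i)-\hat g(z_i)\big)-u\big(g(z)-a\big)\ge0\qquad\text{for all }g\in\G .
\]
Divide by $u$, and apply the result to both $g$ and $-g$. This yields
\begin{equation}\label{eq:key}
\Big|g(z)-\sum_iw_ig(z_i)\Big|+u\|w\|^2\le a .
\end{equation}
In particular $a\ge0$ and $\sum_i\hat g(z_i)^2\le ua$. Since $M^2-\RSS=2Ma-a^2-\sum_i\hat g(z_i)^2$, it follows that
\[
Ma\le M^2-\RSS\le2Ma .
\]
Recall that $2\beta=M\eps$. If $z$ is covered, then $a\le\eps$, and \eqref{eq:key} gives (a). Otherwise $a>\eps/2$, and $\sum_i\hat g(z_i)^2\le Ma<(2M/\eps)a^2$, which is (b).
\end{proof}

\begin{lemma}[Accuracy of the indices]\label{lem:conc}
For any fixed block lengths, the following holds with probability at least $1-1/T$. For all $\ell\in[L]$ and $z\in\bigcup_tA_t$, if $\hat\mu_\ell(z)$ is ever defined, then $|\hat\mu_\ell(z)-f^*(z)|\le2\eps_\ell$.
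\end{lemma}
\begin{proof}
\textbf{Step 1: Independence.}
Condition on the menus and on the random seeds used to draw arms, one seed per round. Generate in advance independent noise variables $\eta_{t,z,\ell}$ with the required laws, for $t\in[T]$, $z\in A_t$ and $\ell\in[L+1]$. Let round $t$ use the variable indexed by its arm and its level. Both are determined before the reward is drawn, so the law of the run is unchanged.

Fix $\ell$. Whether a round has level at most $\ell$, and if so its level and arm, depend only on $\Hh_1,\dots,\Hh_{\ell-1}$ and on the \emph{points} of $\Hh_\ell$. By induction on $t$, the times and points of all rounds of level at most $\ell$ are functions of $\{\eta_{t,z,j}:j<\ell\}$. Condition on these variables too. For each $z$, the shortest covering prefix of the final list $\Hh_\ell$ is now fixed, if it exists, and so are its weights. Its residuals are independent, with
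\[
Ee_i=(f^*-f_0)(z_i),\qquad Ee_i^2\le\sigma^2+1\le2\sigma^2 .
\]

\textbf{Step 2: Concentration.}
Write $\eps=\eps_\ell$ and $\tau=\eps/(4\Lambda)$. Lemma~\ref{lem:refit}(a), applied to $f^*-f_0\in\G$, gives
\[
\Big|f_0(z)+\sum_iw_iEe_i-f^*(z)\Big|\le\eps,\qquad
V:=\sum_iE(w_ie_i)^2\le\frac{\eps^2}{18\Lambda}.
\]
Since $|x-\mathrm{clip}(x,\tau)|\le x^2/(4\tau)$, clipping changes the mean of the sum by at most $V/(4\tau)\le\eps/18$. The centered clipped terms are bounded by $2\tau$ and have total variance at most $V$. By Lemma~\ref{lem:bern}, their sum exceeds $2\eps/3$ in absolute value with probability at most $2e^{-\Lambda}$. Otherwise the total error is at most $\eps+\eps/18+2\eps/3\le2\eps$. There are at most $KTL$ pairs $(z,\ell)$, and $2KTLe^{-\Lambda}=1/T$.
\end{proof}

\subsection{A lemma on counting uncovered points}

Part (a) below is the pigeonhole argument of \citet{russo2013}.

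\begin{lemma}[Counting]\label{lem:count}
Let $\F$ be convex and $\rho\ge1$. Let $z_1,\dots,z_n\in\Z$ and $g_1,\dots,g_n\in\G$ satisfy $g_i(z_i)>\alpha$ for all $i$.
\begin{enumerate}
\item[(a)] If $\sum_{j<i}g_i(z_j)^2<\rho\,g_i(z_i)^2$ for all $i$, then $n\le\lceil\rho\rceil\,\ed(\alpha)$.
\item[(b)] If $\sum_{j\ne i}g_i(z_j)^2<\rho\,g_i(z_i)^2$ for all $i$, then $n\le4\rho\,\sn(\alpha)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that a set $J$ of indices is \emph{small for $i$} if $\nu^2:=\sum_{j\in J}g_i(z_j)^2<g_i(z_i)^2$. In that case $g=\alpha g_i/\max\{\alpha,\nu\}$ lies in $\G$, and it satisfies $g(z_i)>\alpha$ and $\sum_{j\in J}g(z_j)^2\le\alpha^2$.

(a) Place the indices, in order, into $\lceil\rho\rceil$ initially empty lists. When $i$ arrives, some list is small for $i$, and we append $i$ to it. Each list then satisfies \eqref{eq:eluder} with $\alpha'=\alpha$, so its length is at most $\ed(\alpha)$.

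(b) Keep each index independently with probability $1/(2\rho)$. Given that $i$ is kept, Markov's inequality shows that the set of other kept indices is small for $i$ with probability at least $1/2$. For some outcome, at least $n/(4\rho)$ kept indices have this property. Their points satisfy the definition of $\sn(\alpha)$.
\end{proof}

\section{Supporting Lemmas}\label{app:supp}

The following facts are standard. For the last one, see Chapters 14 and 15 of \citet{lattimore2020a}.

\begin{lemma}[Bernstein's inequality]\label{lem:bern}
Let $X_i$ be independent and centered, with $|X_i|\le b$ and $\sum_iEX_i^2\le V$. Then, for $y>0$,
\[
P\Big(\Big|\sum_iX_i\Big|\ge y\Big)\le2\exp\Big(-\frac{y^2}{2V+2by/3}\Big).
\]
\end{lemma}

\begin{lemma}[Hoeffding's and Khintchine's inequalities]\label{lem:signs}
Let $\xi$ be a vector of independent fair signs and $x$ a fixed nonzero vector. For $y>0$ and integers $i\ge0$,
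\[
P(\langle\xi,x\rangle\ge y)\le e^{-y^2/(2\|x\|^2)},\qquad
\frac{E\langle\xi,x\rangle^{2i}}{(2i)!}\le\frac{(\|x\|^2/2)^i}{i!}.
\]
\end{lemma}

\begin{lemma}[Divergence decomposition and Pinsker's inequality]\label{lem:kl}
Let $P$ and $P'$ be the laws of a run of one policy on a fixed menu, with $N(0,\sigma^2)$ noise and mean rewards $f$ and $f'$. If $T_z$ is the number of pulls of $z$, then
\[
\KL(P\|P')=\sum_zE_P[T_z]\,\frac{(f(z)-f'(z))^2}{2\sigma^2}.
\]
For any two laws $P,P'$ and any variable $X\in[0,1]$, we have $|E_PX-E_{P'}X|\le\sqrt{\KL(P\|P')/2}$.
\end{lemma}

\end{document}
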